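# Sharp Last-Iterate Rates for a Proximal Point Algorithm with Three Nonexpansive Mappings in CAT(0) Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uddin, Garodia and Khan proved Δ-convergence of a proximal point algorithm with three nonexpansive mappings in complete CAT(0) spaces. They assume that a common solution exists, the weights stay in a compact subinterval of (0,1), and the step sizes are bounded away from zero. We obtain a sharp quantitative form of their theorem. Suppose that, during the $k$ steps before the $n$-th iterate, the parameters change by $O(1/k)$ per step apart from at most $m$ bounded jumps, with changes of step size measured relatively. Then all fixed point residuals of that iterate are $O(k^{-1/2^{m+2}})$, and the objective error at its proximal point is $O(k^{-1/2^{m+1}})$. In the worst case over such parameters, both bounds are attained by linear mappings in Hilbert space, up to factors independent of $n,k,m$. No admissible parameters give a worst-case residual of smaller order than $n^{-1/4}$, and for some admissible parameters no rate holds at all.

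## 1. Introduction

The proximal point algorithm of Martinet [17] and Rockafellar [21] is a basic method for minimizing a convex function. In Hilbert spaces it converges weakly, but Güler [10] showed that it need not converge strongly. Its progress is therefore usually measured by objective values and fixed point residuals. Bačák [1] extended the algorithm to complete CAT(0) spaces. Recent weak convergence theorems in this setting cover monotone vector fields [4] and stochastic iterations [19].

Cholamjiak, Abdou and Cho [5] combined proximal steps with fixed point iterations, to find a minimizer that is also fixed by given nonexpansive mappings. In this line of work, Uddin, Garodia and Khan [22] studied the algorithm

$$
\begin{aligned}
w_n&=\operatorname*{argmin}_{y}\Big[f(y)+\frac1{2\lambda_n}d^2(y,x_n)\Big],\\
z_n&=(1-\gamma_n)w_n\oplus\gamma_nT_1w_n,\\
y_n&=(1-\beta_n)z_n\oplus\beta_nT_2z_n,\\
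x_{n+1}&=(1-\alpha_n)T_2z_n\oplus\alpha_nT_3y_n.
\end{aligned}\tag{1.1}
$$

Assume that a common solution exists, that $\alpha_n,\beta_n,\gamma_n\in[a,b]\subset(0,1)$, and that $\lambda_n\ge\lambda>0$. They prove that $d(x_n,T_ix_n)\to0$ and deduce their main theorem [22, Theorem 3.1]: the sequence Δ-converges to a common solution. No rate is given.

For a single mapping, rates are well understood. With weights in $[a,b]$, the Krasnoselskii–Mann iteration on a bounded convex subset of a normed space has residual $O(n^{-1/2})$, however the weights vary [3, 6]. For cyclic projections onto subspaces of a Hilbert space, the distances to the individual subspaces are $o(n^{-1/2})$ [20], whereas arbitrary sequences of projections can behave much worse [9]. Rates for the iterates themselves are available under additional regularity assumptions [15, 16].

The closest work for general nonexpansive families is that of Khan and Kohlenbach [13] and Kohlenbach [14], who give rates of asymptotic regularity in geodesic spaces. We use their idea that a small step of a composite mapping forces its components to have small residuals. For constant parameters this idea already leads to the upper bound $O(n^{-1/4})$, which we do not claim as new.

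Our contribution is to determine the dependence on the variation of the parameters and to prove matching lower bounds. Under the hypotheses of [22, Theorem 3.1], with no compactness or regularity assumption, we prove the following.

1. A drift of $O(1/k)$ per step and $m$ bounded jumps during the last $k$ steps give the exact worst-case residual order $k^{-1/2^{m+2}}$ (Theorems 3.1 and 3.2). For piecewise constant parameters with bounded step sizes, each additional change thus halves the worst-case exponent.
2. A drift of $O(n^{-\sigma})$ at step $n$, with $0<\sigma\le1$, gives residuals $o(n^{-\sigma/4})$. This is optimal for that class of parameters. Without a restriction on the drift there is no rate, even for one fixed problem and one fixed parameter sequence (Corollary 3.1 and Theorem 3.3).
3. Independent, identically distributed parameters give the order $n^{-1/4}$ in root mean square (Theorem 3.4). No admissible deterministic parameter sequence has a better worst-case order (Section 4).

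To our knowledge, the sharp dependence on drift and jumps and the matching lower bounds are new even in Hilbert spaces.

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of a complete CAT(0) space $(X,d)$. We write $(1-t)x\oplus ty$ for the point of $[x,y]$ at distance $t\,d(x,y)$ from $x$. A mapping $T:C\to C$ is *nonexpansive* if it is 1-Lipschitz, and $F(T)$ is its fixed point set.

**Lemma 2.1** ([2, 8]). *For $x,y,x',y',p\in X$ and $t\in[0,1]$,*

$$d\big((1-t)x\oplus ty,(1-t)x'\oplus ty'\big)\le(1-t)d(x,x')+t\,d(y,y'),\tag{2.1}$$

$$d^2\big((1-t)x\oplus ty,p\big)\le(1-t)d^2(x,p)+t\,d^2(y,p)-t(1-t)d^2(x,y).\tag{2.2}$$

Let $f:C\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. For $\mu>0$, its resolvent $J_\mu x$ is the unique minimizer of $f+d^2(\cdot,x)/(2\mu)$ on $C$.

**Lemma 2.2** ([2, 12, 18]). *The mapping $J_\mu$ is nonexpansive and $F(J_\mu)=\operatorname{argmin}f$. For $x,p\in C$,*

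$$d^2(J_\mu x,p)+d^2(x,J_\mu x)+2\mu f(J_\mu x)\le d^2(x,p)+2\mu f(p).\tag{2.3}$$

*For $0<\mu'\le\mu$ we have $J_\mu x=J_{\mu'}\big((1-\mu'/\mu)J_\mu x\oplus(\mu'/\mu)x\big)$.*

It follows that, for all $\mu,\mu'>0$,

$$d(J_\mu x,J_{\mu'}x)\le\frac{|\mu'-\mu|}{\mu}\,d(x,J_\mu x).\tag{2.4}$$

For $\mu'\le\mu$ this is immediate from the last identity. For $\mu'>\mu$, exchanging the two parameters gives

$$d(J_\mu x,J_{\mu'}x)\le(1-\mu/\mu')\big[d(x,J_\mu x)+d(J_\mu x,J_{\mu'}x)\big],$$

which rearranges to (2.4).

**Definition 2.1.** A bounded sequence *Δ-converges* to $x$ if, for each of its subsequences $\{u_n\}$, the point $x$ is the unique minimizer of $\limsup_n d(\cdot,u_n)$.

The next lemma combines the demiclosedness principle with the convergence criterion for Fejér monotone sequences.

**Lemma 2.3** ([2, 8]). *Let $F\neq\emptyset$ be the common fixed point set of a family of nonexpansive self-mappings of $C$, and let $\{x_n\}\subset C$. Suppose that $d(x_n,p)$ is nonincreasing for each $p\in F$ and that $d(x_n,Tx_n)\to0$ for each $T$ in the family. Then $\{x_n\}$ Δ-converges to a point of $F$.*

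## 3. Main Results

Let $T_1,T_2,T_3:C\to C$ be nonexpansive, and assume throughout that

$$\omega:=F(T_1)\cap F(T_2)\cap F(T_3)\cap\operatorname{argmin}f\ne\emptyset.$$

We start (1.1) at $x_0\in C$ and take $w_n=J_{\lambda_n}x_n$. In [22] the minimization is over $X$. Whenever that iteration is defined, its points $w_n$ lie in $C$, so it agrees with ours for $f|_C$.

Fix $0<a<b<1$ and $\lambda>0$, and put

$$\Theta=[a,b]^3\times[\lambda,\infty),\qquad \kappa=a^2(1-b).$$

A sequence $\theta_n=(\alpha_n,\beta_n,\gamma_n,\lambda_n)$ in $\Theta$ is called *admissible*. Its change at step $n$ is

$$v_n=|\alpha_{n+1}-\alpha_n|+|\beta_{n+1}-\beta_n|+|\gamma_{n+1}-\gamma_n|+\frac{|\lambda_{n+1}-\lambda_n|}{\lambda_n}.$$

We write (1.1) as $x_{n+1}=S_{\theta_n}x_n$ and define the *residual*

$$r(x)=\max\{d(x,T_1x),\,d(x,T_2x),\,d(x,T_3x),\,d(x,J_\lambda x)\}.$$

**Lemma 3.1.** *Let $\theta=(\alpha,\beta,\gamma,\mu)$ and $\theta'=(\alpha',\beta',\gamma',\mu')$ belong to $\Theta$. For $x\in C$ and $p\in\omega$, put $e=d^2(x,p)-d^2(S_\theta x,p)$. Then:*

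(i) *$S_\theta$ is nonexpansive and $e\ge0$;*

(ii) *$d(x,S_\theta x)\le2\sqrt{e/\kappa}$, $\;r(x)\le4\sqrt{e/\kappa}$, and $f(J_\mu x)-\min f\le e/(2\mu)$;*

(iii) *$d(S_\theta x,S_{\theta'}x)\le\big(|\alpha'-\alpha|+|\beta'-\beta|+|\gamma'-\gamma|+|\mu'-\mu|/\mu\big)\sqrt{e/\kappa}$.*

*Proof.* Part (i) follows from (2.1), Lemma 2.2 and $S_\theta p=p$.

Let $w,z,y$ be the intermediate points in the computation of $S_\theta x$, and set

$$A_0=d(x,w),\quad A_1=d(w,T_1w),\quad A_2=d(z,T_2z),\quad A_3=d(T_2z,T_3y).$$

By (2.3) and (2.2),

$$
\begin{aligned}
d^2(w,p)&\le d^2(x,p)-A_0^2-2\mu\,(f(w)-\min f),\\
d^2(z,p)&\le d^2(w,p)-a(1-b)A_1^2,\\
d^2(y,p)&\le d^2(z,p)-a(1-b)A_2^2,\\
d^2(S_\theta x,p)&\le(1-\alpha)d^2(z,p)+\alpha d^2(y,p)-a(1-b)A_3^2.
\end{aligned}
$$

Hence

$$e\ge\kappa(A_0^2+A_1^2+A_2^2+A_3^2)+2\mu\,(f(w)-\min f).\tag{3.1}$$

In particular, $A:=A_0+A_1+A_2+A_3\le2\sqrt{e/\kappa}$. Each of $w,T_1w,z,T_2z,y,T_3y,S_\theta x$ lies within distance $A$ of $x$. Nonexpansiveness gives $d(x,T_ix)\le2A$ for $i=1,2,3$, and (2.4) gives $d(x,J_\lambda x)\le2A_0$. This proves (ii).

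Let $w',z',y'$ be the intermediate points for $S_{\theta'}x$. By (2.4) and (2.1),

$$
\begin{aligned}
d(w,w')&\le|\mu'-\mu|A_0/\mu,\\
d(z,z')&\le|\gamma'-\gamma|A_1+d(w,w'),\\
d(y,y')&\le|\beta'-\beta|A_2+d(z,z'),\\
d(S_\theta x,S_{\theta'}x)&\le|\alpha'-\alpha|A_3+\max\{d(z,z'),d(y,y')\}.
\end{aligned}
$$

Each $A_i$ is at most $\sqrt{e/\kappa}$ by (3.1), so (iii) follows. ∎

We now prove the quantitative form of [22, Theorem 3.1]. The Δ-convergence assertion is the result of that paper.

**Theorem 3.1.** *Let $\{x_n\}$ be generated by (1.1) with admissible parameters. Let $p\in\omega$ and $D>0$ satisfy $d(x_0,p)\le D$. Then $\{x_n\}$ Δ-converges to a point of $\omega$, and $\sum_n r(x_n)^2\le16D^2/\kappa$.*

*Moreover, let $1\le k\le n$ and $m\ge0$ be integers, and let $L\ge0$. Suppose that $v_j\le L$ for all $j\in\{n-k,\dots,n-1\}$, and that $v_j\le L/k$ for all but at most $m$ of these indices. Put*

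$$E=\frac{d^2(x_{n-k},p)-d^2(x_n,p)}{D^2}\in[0,1].$$

*Then*

$$r(x_n)\le\frac{16(2+L)D}{\kappa}\Big(\frac Ek\Big)^{1/2^{m+2}},\qquad
f(w_n)-\min f\le\frac{8(2+L)^2D^2}{\kappa\lambda_n}\Big(\frac Ek\Big)^{1/2^{m+1}}.\tag{3.2}$$

*Proof.* Put

$$\varepsilon_j=\frac{d^2(x_j,p)-d^2(x_{j+1},p)}{D^2},\qquad \delta_j=\frac{d(x_j,x_{j+1})}{D}.$$

Then $\varepsilon_j\ge0$ and $\sum_j\varepsilon_j\le1$. Lemma 3.1(ii) gives the bound on $\sum r(x_n)^2$, and Lemma 2.3, applied to $T_1,T_2,T_3,J_\lambda$, gives Δ-convergence.

We next observe that

$$\delta_j\le2\sqrt{\varepsilon_j/\kappa},\qquad \varepsilon_j\le2\delta_j,\qquad \delta_{j+1}\le\delta_j+v_j\sqrt{\varepsilon_j/\kappa}.\tag{3.3}$$

The first inequality is in Lemma 3.1(ii). The second follows by factoring the difference of squares. The third follows from Lemma 3.1(i),(iii) and

$$d(x_{j+2},x_{j+1})\le d(S_{\theta_{j+1}}x_{j+1},S_{\theta_{j+1}}x_j)+d(S_{\theta_{j+1}}x_j,S_{\theta_j}x_j).$$

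Set $q=\sqrt{E/k}\le1$ and $P=(2+L)/\sqrt\kappa\ge1$. Call $j\in\{n-k,\dots,n-1\}$ *exceptional* if $v_j>L/k$. Since $\sum_{j=n-k}^{n-1}\varepsilon_j=E$, the Cauchy–Schwarz inequality gives

$$\sum_{\substack{n-k\le j<n\\ j\text{ not exceptional}}}v_j\sqrt{\varepsilon_j/\kappa}\le\frac{Lq}{\sqrt\kappa}.\tag{3.4}$$

Choose $t\in\{n-k,\dots,n-1\}$ with $\varepsilon_t\le q^2$. We claim that, if $t\le j\le n$ and exactly $i$ exceptional indices lie in $[t,j)$, then

$$\delta_j\le8P^2q^{1/2^i}.$$

For $i=0$, (3.3) and (3.4) give $\delta_j\le Pq$. For $i\ge1$, let $l$ be the last exceptional index before $j$. By (3.3) and the induction hypothesis,

$$\delta_{l+1}\le P\sqrt{\varepsilon_l}\le P\sqrt{2\delta_l}\le4P^2q^{1/2^i}.$$

Then (3.4) gives $\delta_j\le\delta_{l+1}+Pq\le8P^2q^{1/2^i}$, which proves the claim.

Consequently $\varepsilon_n\le2\delta_n\le16P^2q^{1/2^m}$. Lemma 3.1(ii) now yields (3.2). ∎

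**Corollary 3.1.** *Suppose that the parameters are admissible and $v_j\le L(j+1)^{-\sigma}$ for all $j$, where $0<\sigma\le1$. With $D$ as in Theorem 3.1, for $n\ge2$,*

$$r(x_n)\le MDn^{-\sigma/4},\qquad f(w_n)-\min f\le\frac{MD^2}{\lambda_n}\,n^{-\sigma/2},$$

*where $M$ depends only on $a,b,L$. For each fixed orbit, $r(x_n)=o(n^{-\sigma/4})$ and $f(w_n)-\min f=o(n^{-\sigma/2})$.*

*Proof.* Take $k=\lceil(n/2)^\sigma\rceil$. For $j\ge n-k$ we have $j+1\ge n/2$, so $v_j\le2L/k$. Apply (3.2) with $m=0$ and with $2L$ in place of $L$. Since $n-k\to\infty$ and $d(x_j,p)$ converges, $E\to0$ along each orbit. ∎

We turn to optimality. Our examples have $C=H$ a real Hilbert space, $T_2=I$, $\alpha_n=\beta_n=a$ and $\lambda_n=\lambda$. Only $\gamma_n$ varies, and one step is

$$S_\gamma=\big((1-a)I+aT_3\big)\big((1-\gamma)I+\gamma T_1\big)J_\lambda.$$

The construction passes a bump function through a chain of copies of $L^2(\mathbb R)$. Each time $\gamma$ moves from one end of $[a,b]$ to the other, the bump starts to travel in the next copy, where it is narrower and has a larger residual.

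**Lemma 3.2.** *There are positive constants $\eta,c,K$, depending only on $a,b$, with the following property. For all integers $k\ge1$ and $m\ge0$ there exist a real Hilbert space $H$, orthogonal operators $T_1,T_3$, a quadratic form $0\le f\le\|\cdot\|^2/(2\lambda)$, and numbers $\hat\gamma_j\in[a,b]$ and unit vectors $\hat x_j$, indexed by $j\le0$, such that:*

(i) *$|\hat\gamma_{j+1}-\hat\gamma_j|\le1/k$ for all but at most $m$ indices, and $\hat\gamma_{-k},\dots,\hat\gamma_0$ changes value at most $m$ times;*

(ii) *$\sum_{j<0}\|S_{\hat\gamma_j}\hat x_j-\hat x_{j+1}\|\le\eta/2$;*

(iii) *$\|S_\gamma\hat x_j-\hat x_j\|\le K|j|^{-1/4}$ for all $\gamma\in[a,b]$ and $j<0$;*

(iv) *if $\|x-\hat x_0\|\le\eta$, then $\|x-T_1x\|\ge c\,k^{-1/2^{m+2}}$ and $f(J_\lambda x)\ge(c/\lambda)\,k^{-1/2^{m+1}}$.*

*Proof.* Fix once and for all a real function $\varphi\in C_c^\infty(0,1)$ of $L^2$-norm one, and put

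$$\eta=\frac{\|\varphi'\|^2}{2\|\varphi''\|}.$$

Integration by parts gives $\eta\le1/2$. Let $B\ge4$ be an integer, to be chosen in terms of $a,b$. The symbol $\lesssim$ hides constants that depend only on $a,b$, and in particular not on $B,k,m$.

*Step 1: the parameters.* For $i\ge0$ put

$$k_i=\big\lceil k^{\min\{1,\,2^{i-m-2}\}}\big\rceil,\qquad h_i=B4^ik_i.$$

Then $k_{i-1}\le k_i\le k_{i-1}^2$ for $i\ge1$. Also $k_{m+1}^2\ge k$, and $k_i=k$ for $i\ge m+2$. Put $\tau_i=h_i$ for $1\le i\le m$, and $\tau_i=2k+h_i$ for $i>m$. For $i\ge1$ we obtain

$$\frac{\tau_i}{h_i^2}\le\frac{3}{B4^i},\qquad \frac{h_i}{h_{i-1}^2}\le\frac{16}{B4^i},\qquad\text{and}\qquad \frac{k}{h_{i+1}}\le\frac1{B4^i}\ \text{ if } i>m.\tag{3.5}$$

Going backwards from $-1$, divide the negative integers into consecutive intervals $I_1,I_2,\dots$ of lengths $\tau_1,\tau_2,\dots$. If $i\le m$, set $u_j=1$ on $I_i$. If $i>m$ and $j$ is the $l$-th smallest element of $I_i$, set $u_j=\min\{l/k,1\}$.

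Let $\bar\gamma_i=a$ for odd $i$ and $\bar\gamma_i=b$ for even $i$. Define

$$\hat\gamma_j=u_j\bar\gamma_i+(1-u_j)\bar\gamma_{i+1}\quad(j\in I_i),\qquad \hat\gamma_0=a.$$

An increment can exceed $1/k$ only on entering one of $I_1,\dots,I_m$. The sequence is constant on each of these intervals and on the last $k$ indices of $I_{m+1}$. This proves (i).

Put $\ell_0=0$ and $\ell_i=\sum_{j\in I_i}u_j$. Since $u_j=1$ on the last $h_i$ indices of $I_i$, we have $\ell_i\ge h_i$ for $i\ge1$.

*Step 2: the space and the mappings.* For $i\ge0$, let $H_i$ be a copy of $L^2(\mathbb R)$, and consider its unit vectors

$$\varphi_{i,s}(t)=h_i^{-1/2}\varphi\big((t-s)/h_i\big).$$

For $i\ge1$, the vectors $\varphi_{i,-\ell_i}$ and $\varphi_{i,0}$ have disjoint supports. We join the spaces by the identifications

$$\xi_i:=\varphi_{i,-\ell_i}=\varphi_{i+1,0}\qquad(i\ge0).$$

Precisely, write $H_0=\mathbb R\xi_0\oplus H_0^\circ$ and $H_i=\mathbb R\xi_{i-1}\oplus\mathbb R\xi_i\oplus H_i^\circ$ for $i\ge1$, as orthogonal sums. Let $H$ be the orthogonal sum of all the lines $\mathbb R\xi_i$ and all the spaces $H_i^\circ$. Each $H_i$ is then a subspace of $H$, and $H_i\perp H_l$ when $|i-l|\ge2$.

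Let $e^{tU}$ be the orthogonal group that translates by $t$ to the right in each $H_i$ with $i$ odd and fixes the orthogonal complement of their sum. Define $e^{tV}$ in the same way using even $i$. Write $G_i=-d/dt$ for the generator of translation in $H_i$. The linear span $\mathcal D$ of the subspaces $C_c^\infty(\mathbb R)\subset H_i$ lies in the domains of $U$ and $V$ and is invariant under both. Indeed, the projection of a vector of $H_i$ onto a neighbouring space is a multiple of their common vector.

With $\nu=1/(b-a)$, define

$$T_1=e^{-\nu U}e^{\nu V},\qquad T_3=e^{(\nu b/a)U}e^{-\nu V},\qquad f(x)=\frac{\langle x,\xi_0\rangle^2}{2\lambda h_0^2}.$$

Then $0\in\omega$ and

$$J_\lambda x=x-\frac{\langle x,\xi_0\rangle}{1+h_0^2}\,\xi_0.\tag{3.6}$$

*Step 3: expansion of one step.* For $x\in\mathcal D$ put

$$Q(x)=\|U^2x\|+\|UVx\|+\|VUx\|+\|V^2x\|.$$

Let $G\in\{U,V\}$, let $Y$ be a linear combination of $U$ and $V$, and let $\rho\in H$. Taylor's formula for an orthogonal group gives

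$$\|e^{tG}(x+Yx+\rho)-x-Yx-tGx\|\le\tfrac{t^2}{2}\|G^2x\|+|t|\,\|GYx\|+\|\rho\|.$$

Applying this one factor at a time, we see that $T_1x$, $T_3x$ and $T_3T_1x$ differ from their first-order expansions by $\lesssim Q(x)$.

The operator $((1-a)I+aT_3)((1-\gamma)I+\gamma T_1)$ is a convex combination of $I,T_1,T_3,T_3T_1$. It has norm at most one, and its first-order term is $\gamma\nu(V-U)+\nu bU-\nu aV$. Therefore

$$\Big\|S_\gamma x-x-\frac{b-\gamma}{b-a}Ux-\frac{\gamma-a}{b-a}Vx\Big\|\lesssim Q(x)+\|J_\lambda x-x\|.\tag{3.7}$$

*Step 4: the approximate orbit.* Put $\hat x_0=\xi_0$. For $j\in I_i$ put

$$s_j=-\sum_{l\in I_i,\ l\ge j}u_l,\qquad \hat x_j=\varphi_{i,s_j}.$$

Fix $j\in I_i$. Write $(G,G')=(U,V)$ if $i$ is odd, and $(G,G')=(V,U)$ if $i$ is even. Then $\hat x_{j+1}=e^{u_jG}\hat x_j$. At the last index of $I_i$, this uses the identification $\varphi_{i,0}=\xi_{i-1}$. For $\gamma=\hat\gamma_j$, the first-order term in (3.7) is $u_jG+(1-u_j)G'$.

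Let $\chi_j=1$ on the last $h_i$ indices of $I_i$, and $\chi_j=0$ on the others. Then $(1-u_j)\chi_j=0$. If $\chi_j=0$, then $s_j\le-h_i$, so both $\hat x_j$ and $G\hat x_j$ are orthogonal to $\xi_{i-1}$.

For $x\in C_c^\infty(\mathbb R)\subset H_i$ we have

$$Gx=G_ix,\qquad G'x=\langle x,\xi_{i-1}\rangle G_{i-1}\xi_{i-1}+\langle x,\xi_i\rangle G_{i+1}\xi_i.$$

The derivative of a bump is orthogonal to that bump and to every function with disjoint support. Thus $G_{i-1}\xi_{i-1}\in H_{i-1}^\circ$ and $G_{i+1}\xi_i\in H_{i+1}^\circ$, and so $GG'x=0$.

The first and second derivatives of $\varphi_{l,s}$ have norms $\|\varphi'\|/h_l$ and $\|\varphi''\|/h_l^2$. Using $h_{i-1}\le h_i\le h_{i+1}$ and (3.6), we get

$$\|G\hat x_j\|\lesssim\frac1{h_i},\qquad
\|G'\hat x_j\|\lesssim\frac{\chi_j}{h_{i-1}}+\frac1{h_{i+1}},\qquad
Q(\hat x_j)+\|J_\lambda\hat x_j-\hat x_j\|\lesssim\frac1{h_i^2}+\frac{\chi_j}{h_{i-1}^2}.\tag{3.8}$$

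Here we also used that $\langle\hat x_j,\xi_0\rangle=0$ unless $i=1$ and $\chi_j=1$.

Since $\|\hat x_{j+1}-\hat x_j-u_jG\hat x_j\|\le\frac12\|G^2\hat x_j\|$, estimates (3.7) and (3.8) give

$$\|S_{\hat\gamma_j}\hat x_j-\hat x_{j+1}\|\lesssim\frac1{h_i^2}+\frac{\chi_j}{h_{i-1}^2}+\frac{1-u_j}{h_{i+1}}.$$

Summing and using (3.5),

$$\sum_{j<0}\|S_{\hat\gamma_j}\hat x_j-\hat x_{j+1}\|\lesssim\sum_{i\ge1}\Big(\frac{\tau_i}{h_i^2}+\frac{h_i}{h_{i-1}^2}\Big)+\sum_{i>m}\frac{k}{h_{i+1}}\lesssim\frac1B.$$

This proves (ii) when $B$ is large enough.

For every $\gamma\in[a,b]$, (3.7) and (3.8) also give $\|S_\gamma\hat x_j-\hat x_j\|\lesssim1/h_{i-1}$. Since $B\ge4$, (3.5) gives

$$|j|\le\tau_1+\dots+\tau_i\le h_i^2\le h_{i-1}^4.$$

This proves (iii).

*Step 5: the final residual.* Let $\|x-\xi_0\|\le\eta$, and put $\psi=h_0V\xi_0\in H_0^\circ$. The group $e^{tU}$ fixes $\psi$, so $T_1^*\psi=e^{-\nu V}\psi$. Moreover,

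$$\|\psi\|=\|\varphi'\|,\quad -\langle\xi_0,V\psi\rangle=\frac{\|\varphi'\|^2}{h_0},\quad \|V\psi\|=\frac{\|\varphi''\|}{h_0},\quad \|V^2\psi\|=\frac{\|\varphi'''\|}{h_0^2}.$$

As $\|x\|\le2$, the choice of $\eta$ gives

$$\langle T_1x-x,\psi\rangle=\langle x,e^{-\nu V}\psi-\psi\rangle\ge\frac{\nu\|\varphi'\|^2}{2h_0}-\frac{\nu^2\|\varphi'''\|}{h_0^2}.$$

Since $h_0\ge B$, for large $B$ we obtain $\|T_1x-x\|\ge\nu\|\varphi'\|/(4h_0)$. Also $\langle x,\xi_0\rangle\ge1/2$, so (3.6) gives $f(J_\lambda x)\ge1/(32\lambda h_0^2)$.

Now fix $B$, depending only on $a,b$. The bound $h_0\le2Bk^{1/2^{m+2}}$ proves (iv). ∎

**Theorem 3.2.** *There is $c>0$, depending only on $a,b$, with the following property. For all integers $1\le k\le n$ and $m\ge0$, there is an instance of (1.1) in a Hilbert space, with orthogonal operators $T_i$, a convex quadratic $f$, admissible parameters, $\lambda_j=\lambda$, $0\in\omega$ and $\|x_0\|=1$, such that:*

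(i) *$v_j\le1$ for all $j\ge0$, and $v_j\le1/k$ for all but at most $m$ indices;*

(ii) *$\|x_n-T_1x_n\|\ge c\,k^{-1/2^{m+2}}$ and $f(w_n)-\min f\ge(c/\lambda)\,k^{-1/2^{m+1}}$.*

*If $k=n$, the parameters can be taken piecewise constant with at most $m$ changes.*

*Proof.* Take the data of Lemma 3.2. Set $x_0=\hat x_{-n}$, let $\gamma_j=\hat\gamma_{j-n}$ for $j\le n$, and let $\gamma_j=a$ afterwards. Lemma 3.2(i) gives the assertions about the parameters. Since each $S_\gamma$ is nonexpansive, Lemma 3.2(ii) gives $\|x_n-\hat x_0\|\le\eta/2$. Now apply Lemma 3.2(iv). ∎

**Corollary 3.2.** *Fix $\bar\lambda\ge\lambda$. Let $R(n,m)$ be the supremum of $r(x_n)$ over all instances of (1.1) in complete CAT(0) spaces in which $x_0$ is within distance one of a point of $\omega$, and the parameters are admissible, satisfy $\lambda_j\le\bar\lambda$, and change at most $m$ times. Then*

$$c\,n^{-1/2^{m+2}}\le R(n,m)\le M\,n^{-1/2^{m+2}}\qquad(n\ge1,\ m\ge0),$$

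*where $c,M>0$ depend only on $a,b,\bar\lambda/\lambda$. In particular, $R(n,m_n)\to0$ if and only if $\log_2\log n-m_n\to\infty$.*

*Proof.* Apply Theorem 3.1 with $k=n$ and $L=3+\bar\lambda/\lambda$, and Theorem 3.2 with $k=n$. ∎

The instance in Theorem 3.2 depends on $n$. We next show that Corollary 3.1 is optimal even for one fixed problem and one fixed parameter sequence. The case $\sigma=0$ shows that the hypotheses of [22, Theorem 3.1] alone imply no rate for the last iterate.

**Theorem 3.3.** *Let $0\le\sigma\le1$. There exist a Hilbert space, orthogonal operators $T_1,T_2,T_3$, a continuous quadratic form $f\ge0$, and admissible parameters with $v_j\le(j+1)^{-\sigma}$, with the following property. For every positive sequence $\zeta_n\to0$, some initial point satisfies*

$$\limsup_{n\to\infty}\frac{\|x_n-T_1x_n\|}{\zeta_n\,n^{-\sigma/4}}=\infty,\qquad
\limsup_{n\to\infty}\frac{f(w_n)-\min f}{\zeta_n\,n^{-\sigma/2}}=\infty.$$

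*Proof.* Again only $\gamma_j$ varies. We define it in rounds, beginning with $\gamma_0=a$. Suppose that $\gamma_0,\dots,\gamma_{N'}$ have been chosen. Choose $t>N'$ and then $N>t$ so that

$$\sum_{j=N'}^{t-1}(j+1)^{-\sigma}\ge1,\qquad Kt\,(N-t)^{-1/4}\le\eta/2.$$

Take the data of Lemma 3.2 with $m=0$ and $k=\lceil N^\sigma\rceil$, and set $\gamma_j=\hat\gamma_{j-N}$ for $t\le j\le N$. For $t\le j<N$ we have $v_j\le1/k\le(j+1)^{-\sigma}$. By the choice of $t$, we can interpolate monotonically from $\gamma_{N'}$ to $\gamma_t$ while keeping $v_j\le(j+1)^{-\sigma}$.

Start this instance at the unit vector $x_0=\hat x_{t-N}$. Nonexpansiveness and Lemma 3.2(iii) give

$$\|x_t-x_0\|\le\sum_{j<t}\|S_{\gamma_j}x_0-x_0\|\le\eta/2.$$

Lemma 3.2(ii) then gives $\|x_N-\hat x_0\|\le\eta$. Since $k\le2N^\sigma$, Lemma 3.2(iv) yields

$$\|x_N-T_1x_N\|\ge\frac c2\,N^{-\sigma/4},\qquad f(w_N)\ge\frac{c}{2\lambda}\,N^{-\sigma/2}.\tag{3.9}$$

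Begin the next round with $N$ in place of $N'$.

Now take the orthogonal sum of the spaces, operators and quadratic forms from all rounds. The resulting form satisfies $0\le f\le\|\cdot\|^2/(2\lambda)$, and the iteration acts linearly on each summand. By (3.9), neither of the two sequences of continuous seminorms

$$x_0\mapsto\frac{n^{\sigma/4}}{\zeta_n}\|x_n-T_1x_n\|,\qquad x_0\mapsto\Big(\frac{n^{\sigma/2}}{\zeta_n}f(w_n)\Big)^{1/2}$$

is uniformly bounded on the unit ball. By the Banach–Steinhaus theorem, each is unbounded at every point of a dense $G_\delta$ set. Any point in the intersection of these two sets has the required property. ∎

Random parameters may jump at every step, but they do not cause this loss. The proof uses a leave-one-out coupling, in the spirit of stability arguments for stochastic gradient methods [11].

**Theorem 3.4.** *Let $\theta_0,\theta_1,\dots$ be independent and identically distributed in $\Theta$, and let the other data be deterministic. If $p\in\omega$ and $d(x_0,p)\le D$, then*

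$$\mathbb E\,r(x_n)^2\le\frac{64D^2}{\kappa^{3/2}\sqrt{n+1}},\qquad \mathbb E\,[f(w_n)-\min f]\le\frac{2D^2}{\lambda\sqrt{\kappa(n+1)}}.$$

*Proof.* By (2.4) and Lemma 3.1, the iterates depend continuously on the parameters, so all quantities below are measurable. Put $e_j=d^2(x_j,p)-d^2(x_{j+1},p)$.

For $0\le t\le n$, let $x^{(t)}$ be obtained from $x_0$ by applying $S_{\theta_0},\dots,S_{\theta_n}$ in order, with $S_{\theta_t}$ omitted. Then $x^{(t)}$ has the same law as $x_n$, and nonexpansiveness gives $d(x^{(t)},x_{n+1})\le d(x_t,x_{t+1})$. Hence

$$\mathbb E\,e_n=\mathbb E\big[d^2(x^{(t)},p)-d^2(x_{n+1},p)\big]\le2D\,\mathbb E\,d(x_t,x_{t+1})\le\frac{4D}{\sqrt\kappa}\,\mathbb E\sqrt{e_t}.$$

Average over $t$ and use $\sum_{t=0}^n\sqrt{e_t}\le D\sqrt{n+1}$. This gives $\mathbb E\,e_n\le4D^2/\sqrt{\kappa(n+1)}$, and Lemma 3.1(ii) completes the proof. ∎

## 4. Explicit Example

We give one problem on which no admissible choice of parameters has a worst-case order better than $n^{-1/4}$. The use of a shift and of sums of Bernoulli variables is familiar from the theory of a single mapping [6]. The addition of a projection is what lowers the exponent here.

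Let $C=\ell^2(\mathbb Z)$, $f=0$ and $T_2=I$. Let $(T_1x)(i)=x(i-1)$, and let $T_3$ set all coordinates with $i\ge0$ equal to zero. Then $\omega=\{0\}$, and (1.1) becomes

$$x_{j+1}(i)=\begin{cases}(1-\gamma_j)x_j(i)+\gamma_jx_j(i-1),&i<0,\\[2pt](1-\alpha_j)\big[(1-\gamma_j)x_j(i)+\gamma_jx_j(i-1)\big],&i\ge0.\end{cases}$$

Fix any admissible parameters and any $n\ge1$. Let $Z$ be a sum of independent Bernoulli variables with means $\gamma_0,\dots,\gamma_{n-2}$. The negative coordinates are unaffected by the others, so

$$x_{n-1}(-1)=\mathbb E\,x_0(-1-Z).$$

The set $A=\{l\in\mathbb Z:\ l\ge0,\ |l-\mathbb EZ|\le\sqrt n\}$ has at most $3\sqrt n$ elements. Since $\operatorname{Var}Z\le n/4$, Chebyshev's inequality gives $\mathbb P(Z\in A)\ge3/4$.

Let $x_0$ be the indicator function of $\{-1-l:l\in A\}$, normalized to have norm one. All iterates are nonnegative, and $x_{n-1}(-1)\ge\frac34(3\sqrt n)^{-1/2}$. Therefore

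$$\|x_n-T_3x_n\|\ge x_n(0)\ge a(1-b)\,x_{n-1}(-1)\ge\frac{\sqrt3}{4}\,a(1-b)\,n^{-1/4}.\tag{4.1}$$

Together with Corollary 3.1, this shows that *every* admissible sequence with $v_n=O(1/n)$ has worst-case residual order exactly $n^{-1/4}$.

For independent, identically distributed parameters, take $Z$ binomial with $n-1$ trials and success probability $\mathbb E\gamma_0$. The same argument gives (4.1) in expectation, with a deterministic $x_0$. So the residual bound in Theorem 3.4 also has the optimal order.

## 5. Conclusion

Theorem 3.1 strengthens the Δ-convergence theorem of [22] by explicit bounds on the residuals and the objective error of the current iterate, in terms of the recent variation of the parameters. These bounds hold in every complete CAT(0) space when a common solution exists, and they are sharp already for linear mappings in Hilbert space. Among admissible parameters, constant ones, those with drift $O(1/n)$, and independent identically distributed ones achieve the best possible residual order $n^{-1/4}$. About $\log_2\log n$ badly timed changes can remove any uniform decay at step $n$.

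The bounds concern residuals and objective values, not the distance to the limit. For faster drift or for jumps, their sharpness is a worst-case statement over a class of parameter sequences. We have not determined the exact order for each individual sequence.
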